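# Certified Quantum Reservoir Forecasting: The Complexity of Predicting Many-Body Dynamics from One Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to forecast the full state of a many-body quantum system from its own past. The data are snapshots of one trajectory on $d$ qubits, with an unknown local Hamiltonian and an arbitrary unknown pure initial state. The answer is governed by the factor $p$ by which the snapshots undersample the energy width of the state. We give a quantum algorithm that forecasts $\tau$ steps ahead to error $\epsilon$ in time $d^{O(p)}\mathrm{poly}(\tau/\epsilon)$, with no assumption on condition numbers, identifiability or genericity. It certifies each forecast, and it abstains only $d^{O(p)}\tilde O(\tau)$ times over the entire infinite future. The predictor is a trained quantum reservoir of $O(p\log d)$ qubits. If quantum-secure one-way functions exist, the exponent is optimal up to a constant factor. Finally, under the learning with errors assumption, fitting a Hamiltonian from the given model class becomes intractable exactly at the Nyquist rate, while reservoir forecasting stays efficient at every constant undersampling factor.

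## I. Motivation and Introduction

Most algorithms for learning quantum dynamics interrogate the system: they prepare chosen probe states and let them evolve. A forecaster has less control. It watches one trajectory $|s_0\rangle,\dots,|s_k\rangle$, which it did not choose, and must produce a later state $|s_{k+\tau}\rangle$. We first recall the reservoir approach to this task and the obstacles it faces. We then give an algorithm that overcomes them and show that its cost is essentially necessary.

**Forecasting with NG-RC.** Next generation reservoir computing (NG-RC) predicts a time series by regularized regression on low-degree monomials of a few delayed observations [2]. Sornsaeng, Dangniam and Chotibut [1] found numerically that it predicts the full state of four- and five-qubit Ising chains. They also gave a quantum version that reads the states coherently. Their aim was an efficient forecaster of many-body states that does not proceed by fitting a model.

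**Challenges in proving a guarantee.** The analysis of Ref. [1] bounds the cost of applying the fitted weight matrix, in terms of condition numbers. It does not bound the distance between the output and the true future. When the predictor is iterated, its circuit size and error bound grow exponentially in $\tau$.

Three further obstacles apply to any method.

First, some structure is needed. Every orthonormal basis is the orbit of a cyclic shift $e^{-iH}$, where $H$ has spectrum in $[0,2\pi)$. For a Haar-random basis, $|s_{k+1}\rangle$ is uniform on the orthogonal complement of the past. No forecast then has expected squared overlap above $1/(2^d-k-1)$. We therefore assume that $H$ lies in the span of a known dictionary, such as all Pauli strings of bounded weight.

Second, one trajectory need not identify $H$. A coupling can stay invisible for a long time and then matter. A reliable forecaster must notice this in advance.

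Third, snapshots spaced by $\Delta t$ reveal energies only modulo $2\pi/\Delta t$. If the state has energy width $\Delta E$, then up to

$$p=\lfloor \Delta E\,\Delta t/2\pi\rfloor+1$$

energies are aliased to each frequency. For $p>1$, interpolation no longer recovers the time derivative in the Schrödinger equation.

**Summary of results.** Theorem 1 gives a certified forecaster for every $p$, and it runs in polynomial time when $p$ is constant. Theorem 3 gives a matching lower bound, so the cost of forecasting local dynamics is $d^{\Theta(p)}$. Theorem 4 shows that the reservoir succeeds in a regime where fitting the Hamiltonian is intractable.

**Related works.** The closest work is by Rattacaso, Passarelli and Lucignano [3], who fit a Hamiltonian to one trajectory by least squares. They use full tomography and short time steps, and their error bound involves the inverse of a covariance matrix. Our loss at $p=1$ is a variant of theirs. Other methods that use passive data also need a well-conditioned constraint matrix [4].

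With chosen probe states, local Hamiltonians can be learned at constant time resolution [5]. For generic ensembles they can be learned up to scale at long times [6]. Peng et al. [7] prove guarantees for forecasting small subsystems whose memory decays. The emulator of Marvian and Lloyd [8] reproduces a unitary on the span of its training states. To our knowledge, no earlier result forecasts the full state of an arbitrary trajectory in polynomial time, even at $p=1$.

We borrow several ideas. Multiplying over the possible values of an unknown discrete offset and then linearizing is due to Arora and Ge [9]. Moment relaxations [10] have been used to learn Hamiltonians from Gibbs states [11]. Compressed multiplication operators come from Gauss quadrature [12], and ancillas representing random couplings appear in Ref. [13]. Prediction with abstention and the determinant potential come from online learning [14,15]. The lower bound uses Feynman's clock [16]. The main new step is to turn a relaxed solution of an aliased Schrödinger equation into a unitary predictor, without recovering any Hamiltonian of the system.

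## II. Method and Results

**Block encoding.** A unitary block-encodes an operator if that operator is its top-left block [17]. The *dictionary* is a list of Hermitian contractions $P_1=I,P_2,\dots,P_M$ on $d$ qubits. Each is block-encoded by a known circuit of size $\mathrm{poly}(d)$. Pauli strings of weight at most $w$ form a dictionary with $M=O(d^w)$.

**Input and target assumptions.** Set $\Delta t=1$. For a known $\Lambda\ge1$, write

$$H(x)=\Lambda\sum_{a=1}^M x_aP_a,\qquad H=H(h),\qquad |s_k\rangle=e^{-ikH}|s_0\rangle .$$

Both $h\in[-1,1]^M$ and $|s_0\rangle$ are unknown. The only promise on $|s_0\rangle$ is that its energies lie in a known window

$$[E_0+\gamma,\;E_0+2\pi p-\gamma],\qquad p\in\mathbb N,\quad 0<\gamma\le1. \tag{1}$$

We may take $E_0=0$. Indeed, multiplying $|s_k\rangle$ by $e^{ikE_0}$ replaces $H$ by $H-E_0P_1$, which increases $\Lambda$ by at most $|E_0|\le\Lambda M+2\pi p$.

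As in Ref. [1], the data are given by an oracle. At time $k$ it acts as

$$\mathcal O:\ |0\rangle^{\otimes d}|j\rangle\mapsto|s_j\rangle|j\rangle,\qquad j\le k,$$

and its action on other inputs is unspecified. Our algorithm uses it only to prepare $|s_k\rangle$ and the $m$-delay state

$$|o_k\rangle=m^{-1/2}\sum_{j=0}^{m-1}|s_{k-j}\rangle|j\rangle .$$

Our lower bounds also allow controlled and inverse calls.

All precisions are powers of one number $A$. Put

$$R=\lceil20\log_2A\rceil,\quad L=\lceil 2R/\gamma\rceil+2,\quad m=2L+1,\quad \lambda=A^{-38},$$

and let $A$ be the least positive integer such that

$$A\ge\max\{1/\epsilon,\ \tau+L,\ e^8\,p!\,m\,(2+\Lambda M+2\pi p)^p\}. \tag{2}$$

Since $m=O(\gamma^{-1}\log A)$, such an integer exists, and

$$A=(2p\Lambda M)^{O(p)}\,\mathrm{poly}\big(\tau/(\epsilon\gamma)\big).$$

Let $v(x)=(x^\alpha)_{|\alpha|\le p}$ be the vector of the $N=\binom{M+p}{p}$ monomials of degree at most $p$.

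**Training phase.** We interpolate the snapshots with a bandlimited kernel. The interpolant has the wrong frequencies, but each differs from a true energy by one of $0,2\pi,\dots,2\pi(p-1)$. It is therefore annihilated by a product of $p$ shifted Schrödinger operators. With $\operatorname{sinc}y=\sin y/y$, define

$$K(t)=e^{-i\pi t}\operatorname{sinc}(\pi t)\operatorname{sinc}(\gamma t/R)^R,\qquad Q(\omega)=\omega\prod_{l=1}^{p-1}\Big(1+\frac{\omega}{2\pi l}\Big).$$

For any sequence of vectors $\xi=(\xi_j)_{|j|\le L}$, expand the residual in monomials:

$$Q\big(i\partial_t-H(x)\big)\sum_{|j|\le L}K(t-j)\,\xi_j=\sum_{|\alpha|\le p}x^\alpha r_\alpha(t). \tag{3}$$

The vectors may carry an extra register, on which $H(x)$ acts trivially. The *feature matrix* of $\xi$ is the $N\times N$ matrix

$$C[\xi]_{\alpha\beta}=\operatorname{Re}\int_0^1\langle r_\alpha(t)|r_\beta(t)\rangle\,dt .$$

Write $C_k=C[(s_{k+j})_{|j|\le L}]$. An *estimate* of $C$ is a rational symmetric matrix $\widetilde C$ with $C\preceq\widetilde C\preceq C+\lambda I$.

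The algorithm keeps a matrix $S$, initially $\lambda I$. At each time $k\ge2L$, it estimates $C_{k-L}$ from copies of $|o_k\rangle$. If

$$\widetilde C_{k-L}\not\preceq A^{21}S,$$

it performs an *update* $S\leftarrow S+\widetilde C_{k-L}$.

Initially, and after each update, it solves a semidefinite program. The variable is a linear functional $\mu$ on real polynomials of degree at most $2p$, with moment matrix $\Gamma=\mu(vv^T)$:

$$\text{minimize }\operatorname{Tr}(\Gamma S)\quad\text{subject to}\quad\mu(1)=1,\quad\Gamma\succeq0,\quad\mu\big((1-x_a^2)f^2\big)\ge0. \tag{4}$$

The last constraint ranges over all $a$ and all $f$ of degree at most $p-1$. We take a feasible point with $\Gamma\succ0$ whose value is within $\lambda$ of the optimum.

This solution defines the reservoir. Let $\mathcal V_n$ be the complex polynomials of degree at most $n$, and give $\mathcal V_p$ the inner product $\mu(\bar fg)$. Let $\Pi$ be the orthogonal projection of $\mathcal V_p$ onto $\mathcal V_{p-1}$. The reservoir has Hilbert space $\mathcal V_{p-1}$ and starts in the constant polynomial $|\mathbf 1\rangle$. It is coupled to the system by

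$$\widehat H=\Lambda\sum_aP_a\otimes J_a,\qquad J_af=\Pi(x_af). \tag{5}$$

The matrices $J_a$ need not commute, and $\mu$ need not come from a probability distribution.

**Prediction phase.** After the training step at time $k$, define the simulated trajectory

$$|\hat s_j\rangle=e^{-i(j-k)\widehat H}|s_k\rangle|\mathbf 1\rangle,\qquad j\in\mathbb Z .$$

The algorithm estimates its feature matrices $\widehat C_j=C[(\hat s_{j+l})_{|l|\le L}]$ for $k\le j<k+\tau$. If every estimate is $\preceq A^{30}S$, it *certifies* the forecast and outputs the system register of $|\hat s_{k+\tau}\rangle$. Otherwise it *abstains*. It also abstains for $k<2L$.

The test asks whether the predicted future depends only on combinations of couplings that the past has already probed.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\tau\in\mathbb N$. For every $h\in[-1,1]^M$ and every initial state satisfying (1), the following hold together with probability at least $1-\delta$.*

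*(i) At every time $k$ at which the algorithm certifies,*

$$\big\|e^{-ij\widehat H}|s_k\rangle|\mathbf 1\rangle-|s_{k+j}\rangle|\mathbf 1\rangle\big\|\le\epsilon\qquad\text{for all }0\le j\le\tau .$$

*(ii) Over all $k\in\mathbb N$, the algorithm updates fewer than $2N$ times and abstains at most $2N(\tau+m)$ times.*

*(iii) Step $k$ uses $\mathrm{poly}\big(A,d,\log((k+1)/\delta)\big)$ oracle calls, gates and classical operations.*

The proof is in Sec. S1. Once certified, a forecast consumes one copy of $|s_k\rangle$ and needs no postselection.

*Number of ancilla qubits.* The reservoir has dimension $\binom{M+p-1}{p-1}$, so it fits in $\lceil(p-1)\log_2(M+1)\rceil$ qubits. For $p=1$ it is trivial, and $\widehat H$ is an ordinary Hamiltonian in the span of the dictionary.

When sampling is fast, as in the simulations of Ref. [1], coherent access is unnecessary.

**Corollary 2.** *Suppose the energies of $|s_0\rangle$ lie in an unknown interval of length $2$. Then Theorem 1 holds with $p=\gamma=1$, up to a global phase in (i), for an algorithm that receives only copies of the states $|s_j\rangle$.*

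**The price of undersampling.** Say that a forecaster has *cost $T$* if two conditions hold. It makes at most $T$ oracle calls per step. Also, on every admissible instance, its output $\rho_k$ at a uniformly random time $k\in\{1,\dots,T\}$ satisfies $\mathbb E\langle s_{k+\tau}|\rho_k|s_{k+\tau}\rangle\ge1/2$. An abstention counts as zero overlap.

**Theorem 3.** *Fix $p\ge7$. Take the dictionary of Pauli strings of weight at most five, with $\Lambda=d^2$, $\gamma=1$ and $\tau=d$. There is a polynomial-time forecaster of cost $d^{O(p)}$. If quantum-secure one-way functions exist, no polynomial-time forecaster has cost $T\le d^{p/14}$.*

The upper bound is immediate from Theorem 1. For the lower bound, proved in Sec. S2, a clock wave packet runs a secret computation between snapshots. At every snapshot, the packet has a zero of order $\Theta(p)$ where the secret would be visible.

**Reservoirs versus model fitting.** For a window narrower than $2\pi$ by an inverse polynomial, Theorem 1 efficiently finds a predictive Hamiltonian in the span of the dictionary. At width exactly $2\pi$ this becomes hard, even for non-interacting spins.

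**Theorem 4.** *Assume that learning with errors (LWE) with quasi-polynomial modulus is hard, as specified in Sec. S3. Take the dictionary $\{I,Z_1,\dots,Z_d\}$, $\Lambda=\pi d$, and initial states with energies in $[0,2\pi]$. No polynomial-time quantum algorithm, given polynomially many snapshots, finds with probability at least $1/2$ on every instance a Hamiltonian $H'$ in the real span of the dictionary such that $\|e^{-iH'}|s_k\rangle-|s_{k+1}\rangle\|\le d^{-2}$ for some $k$.*

Theorem 1 with $p=2$ forecasts every trajectory in this class in polynomial time.

**Abstentions are necessary.** For $p=1$ and $\tau\ge m$, Theorem 1 abstains $O(M\tau)$ times. Section S4 shows that this is optimal in general.

**Proposition 5.** *For every large $M$ there is a dictionary of size $M$ and a distribution over instances, with $p=1$ and $\tau=\Theta(M^2)$, with the following property. At each of $\Omega(M\tau)$ times, every algorithm making $\mathrm{poly}(M)$ oracle calls has expected squared overlap at most $1/2+o(1)$ with the target.*

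## III. Conclusion and Outlooks

The full state of a local quantum system can be forecast efficiently from its own history whenever the undersampling factor is bounded. Chaos, entanglement and unidentifiable couplings do not prevent this. Under a standard cryptographic assumption, the undersampling factor sets the exponent of the cost. Theorem 4 also gives a rigorous form to the motivation of Ref. [1]: forecasting with a reservoir can be easy when fitting the given model is hard.

We have not optimized the polynomial exponents, and they are too large for experiments. Reducing them is a natural next step. Our results concern pure states of closed systems, and it remains open whether observables of open systems obey a similar law. It is also open whether an efficient algorithm can abstain only $\tilde O(M\tau)$ times when $p>1$.

---

# Supplementary Material

## S1. Aliased dynamics and the reservoir

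We omit ket brackets when convenient. Equation (2) implies $A\ge\max\{N,4^p,100\}$. The first lemma is a Duhamel formula of order $p$.

**Lemma S1.** *For every Hermitian matrix $G$ and every smooth curve $\phi$,*

$$\phi(1)-e^{-iG}\phi(0)=-i\int_0^1(1-e^{-2\pi it})^{p-1}\,e^{-iG(1-t)}\,Q(i\partial_t-G)\phi(t)\,dt .$$

*Consequently,*

$$\|\phi(1)-e^{-iG}\phi(0)\|^2\le A\int_0^1\|Q(i\partial_t-G)\phi(t)\|^2dt .$$

*Proof.* Put $u(t)=e^{iGt}\phi(t)$, so that $Q(i\partial_t)u=e^{iGt}Q(i\partial_t-G)\phi$. Write $Q(\omega)=\omega Q_1(\omega)$ and $g(t)=(1-e^{-2\pi it})^{p-1}$.

The function $g$ is $1$ plus a combination of $e^{-2\pi ilt}$ with $1\le l\le p-1$. For these $l$ we have $Q_1(-2\pi l)=0$, while $Q_1(0)=1$. Hence $Q_1(-i\partial_t)g=1$.

Also, $g$ has zeros of order $p-1$ at $0$ and $1$. Integrating by parts up to $p-1$ times therefore leaves no boundary terms:

$$\int_0^1g\,Q_1(i\partial_t)(iu')\,dt=\int_0^1\big(Q_1(-i\partial_t)g\big)\,iu'\,dt=i\big(u(1)-u(0)\big).$$

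Multiplying by $-ie^{-iG}$ gives the identity. The inequality follows from $|g|^2\le4^{p-1}\le A$. ∎

**Lemma S2 (Feature matrices).**

*(a) $C[\xi]\succeq0$, $\operatorname{Tr}C[\xi]\le A^2\max_j\|\xi_j\|^2$, and $C[\xi+\xi']\preceq2C[\xi]+2C[\xi']$.*

*(b) For every sequence $\xi$, $\ \|\xi_1-e^{-iH}\xi_0\|^2\le A\,v(h)^TC[\xi]\,v(h)$.*

*(c) On the true trajectory, $v(h)^TC_k\,v(h)\le\lambda$.*

*Proof.* We first bound the kernel. For complex $w$ we have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,1/|w|\}$. Thus $|K(z)|\le e^8\min\{1,(R/\gamma|z|)^R\}$ when $|\operatorname{Im}z|\le1$. For real $t$ and $n\le p$, Cauchy's estimate gives

$$|K^{(n)}(t)|\le e^8p!,\qquad |K^{(n)}(t)|\le e^8p!\Big(\frac{R}{\gamma(|t|-1)}\Big)^R\ \text{ if }|t|>1. \tag{S1}$$

(a) For real $w$, we have $w^TC[\xi]w=\int_0^1\|\sum_\alpha w_\alpha r_\alpha\|^2dt$, and each $r_\alpha$ is linear in $\xi$. This gives the first and third claims.

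Now expand (3) into terms $c(t)\,x^\alpha P_{a_1}\cdots P_{a_n}\xi_j$ with $n\le p$. Each factor of $Q$ has coefficient sum at most $2+\Lambda M$. By (S1), the scalars therefore satisfy

$$\sum|c(t)|\le e^8p!\,m\,(2+\Lambda M)^p\le A. \tag{S2}$$

Hence $\sum_\alpha\|r_\alpha(t)\|\le A\max_j\|\xi_j\|$, which bounds the trace.

(b) The kernel equals $1$ at $0$ and vanishes at all other integers. So $\phi(t)=\sum_jK(t-j)\xi_j$ has $\phi(0)=\xi_0$ and $\phi(1)=\xi_1$. Apply Lemma S1 with $G=H$.

(c) We have $K(t)=\frac1{2\pi}\int\chi(\omega)e^{-i\omega t}d\omega$, where $\chi$ is the indicator of $[0,2\pi]$ convolved with $R$ uniform densities on $[-\gamma/R,\gamma/R]$. The function $\chi$ is continuous and vanishes outside $(-\gamma,2\pi+\gamma)$. Comparing Fourier coefficients in $E$ gives

$$\sum_{j\in\mathbb Z}K(t-j)e^{-iEj}=\sum_{l\in\mathbb Z}\chi(E-2\pi l)\,e^{-i(E-2\pi l)t}.$$

For $E\in[\gamma,2\pi p-\gamma]$, only the terms $0\le l\le p-1$ survive. On the $l$th term, $i\partial_t-E$ acts as $-2\pi l$, which is a root of $Q$. Thus $Q(i\partial_t-E)$ annihilates the full sum. By (S1), the sum may be differentiated term by term.

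It remains to bound the omitted terms $|j|>L$. The absolute coefficients of $Q(\omega-E)$, as a polynomial in $\omega$, sum to at most $(2+2\pi p)^p$. For $t\in[0,1]$ we have $|t-j|-1\ge|j|-2$, and

$$\sum_{|j|>L}\Big(\frac R{\gamma(|j|-2)}\Big)^R\le2\int_{2R/\gamma}^\infty\Big(\frac R{\gamma y}\Big)^Rdy\le m\,2^{-R}.$$

So the truncated sum has residual at most $A2^{-R}\le A^{-19}$, uniformly over the window. Decomposing $s_k$ into orthogonal energy components gives $v(h)^TC_kv(h)\le A^{-38}$. ∎

The next lemma shows that every feasible point of (4) with small loss yields an accurate unitary predictor.

**Lemma S3 (Reservoir).** *The operators $J_a$ are Hermitian contractions, and for every $k\ge L$,*

$$\|s_{k+1}\otimes\mathbf 1-e^{-i\widehat H}(s_k\otimes\mathbf 1)\|^2\le A\operatorname{Tr}(\Gamma C_k).$$

*Proof.* For $f,g\in\mathcal V_{p-1}$ we have $\langle f,J_ag\rangle=\mu(x_a\bar fg)$, so $J_a$ is Hermitian. The last constraint in (4) gives $\|J_af\|^2\le\mu(x_a^2|f|^2)\le\|f\|^2$.

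View $\mathbb C^{2^d}\otimes\mathcal V_p$ as a space of vector-valued polynomials. Then $\widehat H$ multiplies by $H(x)$ and applies $\Pi$. The projection has no effect on polynomials of degree below $p$. By induction, for every system vector $\psi$,

$$\widehat H^n(\psi\otimes\mathbf 1)=(I\otimes\Pi)\big[H(x)^n\psi\big],\qquad0\le n\le p .$$

Let $\phi(t)=\sum_{|j|\le L}K(t-j)s_{k+j}$. Since $Q$ has degree $p$,

$$Q(i\partial_t-\widehat H)(\phi\otimes\mathbf 1)=(I\otimes\Pi)\sum_\alpha r_\alpha\otimes x^\alpha .$$

The squared norm of the right side is at most $\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\langle r_\alpha|r_\beta\rangle$. Because $\Gamma$ is real and symmetric, this integrates to $\operatorname{Tr}(\Gamma C_k)$. Apply Lemma S1 with $G=\widehat H$. ∎

**Lemma S4 (Implementation).** *Program (4) can be solved as required in time polynomial in $A$ and the bit length of $S$. Estimates of $C_{k-L}$ and $\widehat C_j$ can be obtained with failure probability $\eta$ at cost $\mathrm{poly}(A,d,\log(1/\eta))$.*

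*Proof.* Taking $f$ to be a monomial in (4) gives $\mu(x^{2\alpha})\le1$ by induction. By Cauchy–Schwarz, all moments then lie in $[-1,1]$. The uniform distribution on $[-1,1]^M$ gives a strictly feasible rational point, so the feasible set contains a known ball of radius $2^{-\mathrm{poly}(N)}$.

Under these conditions, the ellipsoid method returns a feasible rational point within $\lambda/2$ of the optimum in polynomial time [18]. Mixing in a small multiple of the uniform distribution makes $\Gamma\succ0$. The matrices $J_a$ can then be computed in an orthonormal basis to polynomially many bits.

Each $J_a$ is an explicit contraction of dimension at most $N$. Thus $\widehat H/(\Lambda M)$ has a block encoding of size $\mathrm{poly}(A,d)$. With $O(\Lambda M|t|+\log(1/\epsilon'))$ uses of it, one implements $e^{-it\widehat H}$ to error $\epsilon'$ [17].

By (S2), each entry of $C[\xi]$ is the real part of a known linear combination of numbers $\langle\xi_j|O|\xi_{j'}\rangle$. Here $O$ is a product of at most $2p$ dictionary elements, and the absolute coefficients sum to at most $A^2$. There are $\mathrm{poly}(A)$ such numbers. In our two applications they are

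$$\langle s_{k-j}|O|s_{k-j'}\rangle=m\,\langle o_k|\big(O\otimes|j\rangle\langle j'|\big)|o_k\rangle,$$

$$\langle\hat s_{k+j}|O|\hat s_{k+j'}\rangle=\langle s_k,\mathbf 1|e^{ij\widehat H}Oe^{-ij'\widehat H}|s_k,\mathbf 1\rangle .$$

Both are expectations of block-encoded operators, so Hadamard tests estimate them. Estimate every entry to within $\lambda/(4N)$ and add $\lambda I/2$. ∎

### A. Proof of Theorem 1

Allow failure probability $\delta/(2(k+1)^2)$ at step $k$. With probability at least $1-\delta$, all estimates are valid. We condition on this event.

*Number of updates.* At an update, the positive semidefinite matrix $S^{-1/2}\widetilde CS^{-1/2}$ has an eigenvalue above $A^{21}$. So $\det S$ grows by a factor greater than $A^{21}$. After $2N$ updates we would have

$$\det S>\lambda^NA^{42N}=A^{4N}.$$

But Lemma S2(a) would give $\|S\|\le\lambda+2N(A^2+\lambda)\le A^4$, a contradiction. There are therefore fewer than $2N$ updates. Together with Lemma S4, this proves (iii).

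*Training loss.* Since $\|v(h)\|^2\le N$, Lemma S2(c) gives

$$v(h)^TSv(h)\le\lambda N+(2N-1)(N+1)\lambda\le4N^2\lambda .$$

Evaluation at $h$ is feasible for (4). Hence, after every training step,

$$v(h)^TSv(h)\le A^{-35},\qquad\operatorname{Tr}(\Gamma S)\le A^{-35}. \tag{S3}$$

*Certified forecasts are correct.* Suppose the algorithm certifies at time $k$. Then $\widehat C_j\preceq A^{30}S$ for $k\le j<k+\tau$. Apply Lemma S2(b) to the simulated trajectory, with the true Hamiltonian, and use (S3):

$$\|\hat s_{j+1}-(e^{-iH}\otimes I)\hat s_j\|^2\le A\cdot A^{30}\cdot A^{-35}=A^{-4}.$$

Since $\hat s_k=s_k\otimes\mathbf 1$, telescoping bounds the total error by $\tau A^{-2}\le1/A\le\epsilon$. This proves (i).

*Abstentions are rare.* Let $k\ge2L$, and suppose no update occurs at times $k+1,\dots,k+\tau+2L$. We show that the algorithm certifies at time $k$.

With $S$ taken after the training step at time $k$, we have

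$$C_j\preceq A^{21}S\qquad\text{for }k-L\le j\le k+\tau+L .$$

For $j=k-L$ this holds whether or not time $k$ had an update. For the other $j$ it holds because they trigger none.

By Lemma S3 and (S3), each corresponding one-step error is at most $(A\cdot A^{21}\cdot A^{-35})^{1/2}=A^{-13/2}$. Telescoping forwards and backwards from $k$, over at most $\tau+L\le A$ steps, gives

$$\|\hat s_j-s_j\otimes\mathbf 1\|\le A^{-11/2}\qquad\text{for }k-L\le j\le k+\tau+L .$$

Now use Lemma S2(a) and $S\succeq A^{-38}I$. For $k\le j<k+\tau$, the estimate of $\widehat C_j$ is at most

$$2C_j+2A^{-9}I+\lambda I\preceq(2A^{21}+2A^{29}+1)S\preceq A^{30}S .$$

So the algorithm certifies.

Every abstention at a time $k\ge2L$ is therefore followed by an update within $\tau+2L$ steps. The number of abstentions is at most $2L+(2N-1)(\tau+2L)\le2N(\tau+m)$. This proves (ii). ∎

*Remark (energy tails).* Suppose $s_0$ is only within $A^{-41}$ of a state satisfying (1). The two trajectories stay that close for all time. By (S2), each feature matrix changes by at most $2A^{-39}\le\lambda/4$ in norm. The estimates of Lemma S4 are then valid for the ideal trajectory, and Theorem 1 holds with error $3\epsilon$.

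### B. Proof of Corollary 2

The overlap $\zeta=\langle s_j|s_{j+1}\rangle$ does not depend on $j$. It lies in the convex hull of an arc of length $2$ on the unit circle. Hence $|\zeta|\ge\cos1$, and $\zeta=|\zeta|e^{-iE_*}$ for some $E_*$ in the energy interval.

Replace $H$ by $H-E_*$, and $\Lambda$ by $\Lambda(M+1)$. The density matrices $\rho_j=|s_j\rangle\langle s_j|$ are unchanged. Now $\zeta>0$, and the energies lie in $[-2,2]$. So (1) holds with $E_0=-\pi$ and $p=\gamma=1$. For $j<j'$,

$$\operatorname{Tr}(\rho_jO\rho_{j'}\rho_{j'-1}\cdots\rho_{j+1})=\zeta^{\,j'-j}\langle s_j|O|s_{j'}\rangle,\qquad\zeta^2=\operatorname{Tr}(\rho_j\rho_{j+1}).$$

A Hadamard test with a controlled cyclic shift estimates these traces from copies alone. Since $m=O(\log A)$, the loss of precision is at most $\zeta^{-m}=\mathrm{poly}(A)$. This replaces the use of $|o_k\rangle$ in Lemma S4. The prediction phase already uses only copies of $s_k$. ∎

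## S2. Hiding a computation between snapshots

We prove the lower bound in Theorem 3. Notation introduced in this and the following sections is local. Implied constants here may depend on $p$.

Quantum-secure one-way functions yield pseudorandom functions [19]. These are efficiently computable keyed functions $F:\mathbb Z_{2^\nu}\to\{0,1\}^\nu$ that no polynomial-time quantum algorithm with query access distinguishes from a random function with non-negligible advantage.

We also use a standard hybrid argument. Suppose a circuit prepares each snapshot to within $\eta$. Composing it with small rotations gives a valid oracle that is $O(\eta)$-close in operator norm. Using the circuit for $q$ oracle calls therefore changes any probability by $O(q\eta)$.

**The Hamiltonian.** Put $b=\lfloor(p-1)/2\rfloor$, so that $b\ge3$ and $p/14\le b/5$. With the key hard-wired, there is a reversible circuit mapping

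$$|c,F(c),0\rangle\mapsto|c+1,F(c+1),0\rangle .$$

After padding, it has $g=\mathrm{poly}(\nu)$ gates on $g\ge\nu$ work qubits, and each gate acts on at most three qubits.

Add a ring of $n=g^2$ clock qubits, so that $d=n+g$. Let $V_b,V_{2b},\dots,V_{gb}$ be the gates in order, and set $V_j=I$ for all other $j\in\mathbb Z_n$.

Let $f(\theta)$ be the degree-$b$ Taylor polynomial of $\arcsin$, evaluated at $\sin\theta$. It is real and odd, with

$$f(\theta)=\sum_{0<|l|\le b}f_le^{-il\theta}=\theta+O(|\theta|^{b+1}).$$

Define

$$H=n\sum_{l=1}^b\sum_{j\in\mathbb Z_n}\big(f_l\,\sigma^+_{j+l}\sigma^-_j\otimes V_{j+l-1}\cdots V_j+\text{h.c.}\big).$$

Each product contains at most one nontrivial gate. So $H$ is 5-local, and its Pauli coefficients are $O(n)$, which is below $d^2$ for large $d$.

Write $|j\rangle$ for the clock state with a single excitation at site $j$. On this sector, $H=n\sum_lf_lU^l$, where $U=\sum_j|j+1\rangle\langle j|\otimes V_j$. The states

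$$|e_u\rangle=U^u\,|0\rangle|0,F(0),0\rangle$$

form an orthonormal cycle of length $n2^\nu$. A plane wave $\sum_ue^{i\theta u}|e_u\rangle$ on this cycle has $U$-eigenvalue $e^{-i\theta}$ and energy $nf(\theta)$.

Call $u$ *hidden* if $u\bmod n\in[0,gb]$. For every other $u$,

$$|e_u\rangle=|u\bmod n\rangle\,|c,F(c),0\rangle,\qquad c=\lceil u/n\rceil . \tag{S4}$$

Such a state can be prepared from one value of $F$, without the key.

**The wave packet.** Let

$$\varphi(y)=[\sin(\pi y)\operatorname{sinc}(\pi y)]^b,\qquad|s_0\rangle\propto\sum_{u\in\mathbb Z}\varphi(u/n)|e_u\rangle .$$

The Fourier transform of $\varphi$ is supported in $[-2\pi b,2\pi b]$. By Poisson summation, $s_0$ contains only plane waves with $|\theta|\le2\pi b/n$. For these, $|nf(\theta)-n\theta|=O(n^{-b})$.

Two facts follow. First, all energies have magnitude at most $2\pi b+o(1)\le\pi p-1$, so (1) holds with $E_0=-\pi p$. Second,

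$$\|s_k-U^{nk}s_0\|=O(kn^{-b}),\qquad U^{nk}s_0\propto\sum_{u\in\mathbb Z}\varphi(u/n-k)|e_u\rangle .$$

Split the last sum into three parts.

1. The terms with $|u-nk|>n^2/4$ have total norm $O(n^{2-b})$, by the triangle inequality and $|\varphi(y)|\le|\pi y|^{-b}$.
2. The remaining hidden terms satisfy $|\sin(\pi u/n)|\le\pi b/\sqrt n$. They are orthogonal, and $\sum_u\operatorname{sinc}^2(\pi u/n)=O(n)$. So their total norm is $O(n^{(1-b)/2})$.
3. All other terms have total norm $\Theta(\sqrt n)$, by a Riemann sum.

Let $\tilde s_k$ be the third part, normalized. Since $b\ge3$,

$$\|s_k-\tilde s_k\|=O(n^{-b/2})\qquad\text{for }k=O(n^{b/2}). \tag{S5}$$

By (S4), $\tilde s_k$ is a superposition of polynomially many basis states with known amplitudes. It involves $F(c)$ only for $|c-k|\le n/4+1$.

**The reduction.** Suppose a polynomial-time forecaster has cost $T\le d^{p/14}\le d^{b/5}$. Given query access to a function $F$, choose $k\in\{1,\dots,T\}$ uniformly. Query $F(c)$ for all $-n/4-1\le c\le k+n/4+1$, and build circuits preparing $\tilde s_0,\dots,\tilde s_k$. Run the forecaster on these circuits and measure its output to obtain a pair $(c,y)$. Accept if $c$ was not queried before and a final query confirms $y=F(c)$.

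If $F$ is random, the acceptance probability is at most $2^{-\nu}$.

If $F$ is pseudorandom, then (S5) applies to all times up to $T+\tau=O(n^{b/2})$. The simulation error is $O(T^2n^{-b/2})=O(n^{-b/10})=o(1)$. So the output has expected squared overlap at least $1/2-o(1)$ with $\tilde s_{k+\tau}$. Since $\tau=d\ge n$, for large $\nu$ every basis state in $\tilde s_{k+\tau}$ contains a correct pair whose argument was not queried. The acceptance probability is at least $1/2-o(1)$, which contradicts pseudorandomness. ∎

## S3. Hardness of model fitting at the Nyquist rate

We prove Theorem 4 under the following form of the LWE assumption [20]. Let $\ell=\lceil\log_2^2n\rceil$ and $q=2^\ell$. Draw $B\in\mathbb Z_q^{n^2\times n}$ and $z\in\mathbb Z_q^n$ uniformly. Let $e$ have independent discrete Gaussian entries of width $2\sqrt n$. The assumption is that no polynomial-time quantum algorithm, given $(B,y)$, distinguishes $y=Bz+e$ from uniform $y$ with constant advantage. Except with negligible probability, $\|e\|_\infty\le n$.

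**The instance.** Build a circuit of two-input additions over $\mathbb R/2\pi\mathbb Z$. Its input wires $w_{i,0}$ carry $2\pi z_i/q$. It first computes the doublings $w_{i,j+1}=w_{i,j}+w_{i,j}$ for $j<\ell$.

For each row $a$, it then uses a separate chain of additions. The chain starts from $w_{1,\ell}+w_{1,\ell}=0$ and adds each $w_{i,j}$ for which bit $j$ of $B_{ai}$ is one. The outputs of the circuit are the wires $w_{i,\ell}$, with value $0$, and the ends of the chains, with values $2\pi(Bz)_a/q$.

For each wire $w$, with value $\theta_w\in[0,2\pi)$, introduce three qubits $w',w'',\bar w$. Give them excitation energies $\theta_w,\theta_w,-\theta_w$. Let $H$ be the sum over all qubits of the excitation energy times $(I-Z)/2$.

Let $s_0$ be the uniform superposition of the following basis states, listed by their sets of excited qubits:

- the empty set, with energy $0$;
- $\{w',\bar w\}$ and $\{w'',\bar w\}$ for every wire, with energy $0$;
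- $\{u',v'',\bar w\}$ for every gate $w=u+v$, with energy $0$ or $2\pi$;
- $\{w'\}$ for every output wire, with energy $\theta_w$.

There are at most $2d$ such states, and all energies lie in $[0,2\pi]$.

The snapshots depend on $z$ only through the output values. Replacing $Bz$ by $y=Bz+e$ gives efficiently preparable states within $2\pi kn/q$ of $s_k$. This error is negligible for polynomial $k$.

**The reduction.** Run the supposed fitting algorithm on the snapshots simulated from $(B,y)$, and obtain $H'$. Accept if, on every listed basis state, the energy of $H'$ is within $3d^{-3/2}$ modulo $2\pi$ of the value used in the simulation.

Suppose $y=Bz+e$. Every listed state has amplitude at least $(2d)^{-1/2}$. A successful $H'$ therefore has energy errors at most $\frac\pi2\sqrt{2d}\,d^{-2}+2\pi n/q<3d^{-3/2}$ for large $n$. We accept with probability at least $1/2-o(1)$.

Now suppose any $H'$ passes the test. Let $\theta'_w$ be its excitation energy for qubit $w'$. Excitation energies add, so the numbers $\theta'_w$ satisfy every gate equation and every output condition to within some $\eta=O(d^{-3/2})$, modulo $2\pi$.

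Fix $i$ and put $\vartheta_\ell=0$. Suppose $\theta'_{w_{i,j+1}}$ is within $\eta$ of $\vartheta_{j+1}$. Then $2\theta'_{w_{i,j}}$ is within $2\eta$ of $\vartheta_{j+1}$. Hence $\theta'_{w_{i,j}}$ is within $\eta$ of some $\vartheta_j$ with $2\vartheta_j=\vartheta_{j+1}$. By downward induction, there is $z'_i\in\mathbb Z_q$ such that each $\theta'_{w_{i,j}}$ is within $\eta$ of $2\pi2^jz'_i/q$.

Each chain accumulates error $O(n\ell\eta)=o(1)$, since $d\ge n\ell$. So every coordinate of $Bz'-y$ is within $q/8$ of zero modulo $q$. For uniform $y$, such a $z'$ exists with probability at most $q^n(1/4+1/q)^{n^2}=o(1)$. The test thus distinguishes the two cases with constant advantage. ∎

## S4. Couplings that appear late

We prove Proposition 5. Put $B=M-2$, $\tau=B^2$ and $n=(B+1)\tau$. Regard the levels $0,\dots,n$ of a spin $n/2$ as the sites of a chain. Let $H_+$ be the $x$ component of the spin divided by $n$. It hops between adjacent sites and has spectrum in $[-1/2,1/2]$.

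Starting from site $0$, the position at time $t$ is binomial with $n$ trials and mean $\bar x(t)=n\sin^2(t/2n)$. The mean increases on $[0,2n]$, with slope at least $1/4$ on $[n,2n]$.

For $a=1,\dots,B$, put $t_a=n+a\tau$ and mark the bond to the right of site $\lfloor\bar x(t_a)\rfloor$. Add a flag qubit in the state $|+\rangle$, and pad with idle qubits so that $d=M$. Let $G_a$ be the part of $H_+$ that hops across the $a$th marked bond, tensored with $|1\rangle\langle1|$ on the flag. The dictionary is $I,H_+,G_1,\dots,G_B$. These operators act on a register of dimension $\mathrm{poly}(d)$, so they have block encodings of polynomial size.

For uniformly random $\sigma\in\{0,1\}^B$, take

$$H_\sigma=H_+-2\sum_a\sigma_aG_a=D_\sigma H_+D_\sigma .$$

Here $D_\sigma$ applies $Z^{\sigma_a}$ to the flag for each marked bond $a$ to the left of the current site. So the trajectory under $H_\sigma$ is $D_\sigma$ applied to the trajectory under $H_+$.

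Fix $a$ and an integer $k\in[t_a-2\tau/3,\ t_a-\tau/3]$. At all times up to $k$, the mean lies at least $\tau/12-1$ to the left of bond $a$. At time $k+\tau$, it lies at least that far to the right. By Hoeffding's inequality, the weight on the opposite side is $e^{-\Omega(\tau^2/n)}=e^{-\Omega(M)}$ in both cases.

Flipping $\sigma_a$ therefore changes every available snapshot by $e^{-\Omega(M)}$. It also exchanges $|+\rangle$ and $|-\rangle$ on all but $e^{-\Omega(M)}$ of the weight of $s_{k+\tau}$, so the two targets are almost orthogonal. Take the oracle for $H_\sigma$ to be $D_\sigma$ times a fixed oracle for $H_+$, modified so that each time $j$ uses a canonical rotation from a fixed orthogonal reference state to $s_j$. The two oracles are then $e^{-\Omega(M)}$-close in operator norm up to time $k$.

By the hybrid argument, an algorithm making $\mathrm{poly}(M)$ calls has almost the same output in the two cases. Its expected squared overlap with the target is at most $1/2+o(1)$. There are at least $B\lfloor\tau/3\rfloor=\Omega(M\tau)$ such times. ∎
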